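# Identification From Marginal Interventional Distributions Can Require Exponentially Many Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal effect may be identified by combining studies that randomize and record different variables. The algorithms of Lee and Shpitser (2020) take one input distribution per district, and so read at most $n$ marginal inputs on a graph with $n$ observed variables. This loses nothing when the inputs are ancestral. We determine how many inputs can be needed when they are not. We construct a query identified by a collection in which $2^n/n^{O(1)}$ inputs are indispensable: removing any one of them destroys identification. Conversely, although there are about $3^n$ possible inputs, we show that $2^n$ always suffice. More generally, the largest possible number of indispensable inputs that omit at most $d$ ancestors is $\sum_{j\le d}\binom nj$, up to a fixed polynomial factor in $n$. The lower bounds hold without hidden variables and apply to identifying functionals of any form.

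## 1 Introduction

The distribution $p(\mathbf Y(\mathbf a))$ describes outcomes $\mathbf Y$ after treatments $\mathbf A$ are set to $\mathbf a$. Identification theory asks whether a causal graph and the available distributions determine it. Complete algorithms are known for a single observational distribution (Tian & Pearl, 2002; Shpitser & Pearl, 2006; Huang & Valtorta, 2006), and for experiments that record every variable they do not set (Lee et al., 2019; Kivva et al., 2022).

Lee & Shpitser (2020) allowed marginals of experiments as inputs. Their algorithm aID is complete when each marginal is *ancestral*, meaning that it omits no ancestor of what it records. Their algorithms mID and eID accept arbitrary marginals. Each algorithm splits the query into districts and computes every district from a single input. Thus, with $n$ observed variables, the resulting formula involves at most $n$ of the available marginals.

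Lee & Bareinboim (2020) gave a related sufficient criterion. Tikka et al. (2021) search over do-calculus derivations, and Tabell et al. (2025) reduce the graph beforehand. Recently, Kivva et al. (2026) found a query on four variables that three marginals identify, but through no rational formula. Hence neither do-calculus nor mID is complete. Their example is solved by one linear system, which leaves open whether richer operations on a modest number of inputs would always suffice.

In this paper we show that they would not. The worst-case number of inputs that must be used together is $2^n$, up to a polynomial factor. We also show how this number grows as ancestrality is relaxed: among inputs omitting at most $d$ ancestors, it is $n^{d-O(1)}$ for fixed $d$. We know of no earlier superlinear lower bound, and of no earlier upper bound with a base smaller than the trivial $3$.

Our lower bounds pass back and forth between two models that agree on the inputs. This style of argument comes from view determinacy in databases (Afrati, 2011; Gogacz & Marcinkowski, 2015), where Kwiecień et al. (2022) give a matrix version for path queries. Our upper bound uses the decomposition of Tian & Pearl (2002) and adapts the parity construction of Shpitser & Pearl (2006).

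### 1.1 Motivating Example

Suppose recovery $Y$ depends on a drug $A$, on diet $X_1$ and on exercise $X_2$. The three causes are independent, and nothing is confounded. Three trials randomize the drug together with diet, with exercise, and with both. Each reports only the outcome distribution in every arm, so the inputs are
$$p(Y(a,x_1)),\qquad p(Y(a,x_2)),\qquad p(Y(a,x_1,x_2)).$$
We want $p(Y(a))$, the response to the drug when patients keep their own habits.

Fix $a$ and $y$. Let $f$ be the matrix $p(y\mid a,x_1,x_2)$, and let $\mu_i$ be the unrecorded distribution of $X_i$. The trials give $f\mu_2$, $\mu_1^\top f$ and $f$. Writing $f^+$ for the pseudoinverse, the query is
$$\mu_1^\top f\mu_2=(\mu_1^\top f)\,f^{+}(f\mu_2).$$
This is the step that Kivva et al. (2026) use in a different graph. It is related to identification with proxies (Kuroki & Pearl, 2014; Miao et al., 2018).

Here three studies cooperate on a single mechanism. We will see that much longer chains exist. With twenty habits in place of two, there are 505 such trials that identify $p(Y(a))$, while no 504 of them do.

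Section 2 gives definitions. Section 3 presents the lower bounds, Section 4 shows that they are tight, and Section 5 concludes. Proofs are in the Appendix.

## 2 Graphs and Causal Models

Let $\mathcal G$ be a directed acyclic graph (DAG) on observed vertices $\mathbf V$ and hidden vertices $\mathbf H$, with $n=|\mathbf V|$. A *model* gives each vertex $v$ a finite state space and a kernel $f_v(x_v\mid x_{\mathrm{pa}(v)})$, such that $p(\mathbf V)>0$. The sizes of the state spaces are unrestricted.

For disjoint $\mathbf S,\mathbf B\subseteq\mathbf V$, let $\mathbf N=(\mathbf V\cup\mathbf H)\setminus(\mathbf S\cup\mathbf B)$ be the set of *unrecorded* vertices. The *input* that records $\mathbf S$ and sets $\mathbf B$ is
$$p(\mathbf S(\mathbf b))=\sum_{x_{\mathbf N}}\prod_{v\notin\mathbf B}f_v ,$$
given for all values $\mathbf b$. A *query* $p(\mathbf Y(\mathbf a))$ has the same form, with $\mathbf Y\neq\emptyset$. A set $\mathbb Z$ of inputs *identifies* the query if any two models with the same observed state spaces that agree on $\mathbb Z$ also agree on the query.

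**Definition 1** (Defect). The *defect* of an input is the number of vertices in $\mathbf N\cap\mathbf V$ with a directed path to $\mathbf S$ that avoids $\mathbf B$.

The ancestral inputs are those of defect zero.

**Definition 2** (Indispensability). An input in $\mathbb Z$ is *indispensable* if $\mathbb Z$ identifies the query, but no longer does so when that input is removed. Let $h(n,d)$ be the largest number of indispensable inputs of defect at most $d$, over all DAGs with $n$ observed vertices, all queries and all $\mathbb Z$. Put $h(n)=h(n,n)$.

All indispensable inputs are needed at one and the same model. To see this, choose a pair of witnessing models for each of them. Run the first members of all these pairs independently, as coordinates of a product model. Replacing one coordinate by its partner changes the query, and changes no input except the corresponding one. A correct procedure must therefore read every indispensable input at this model, even if it chooses what to read adaptively.

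## 3 Queries That Require Many Inputs

The graphs in this section have no hidden variables.

### 3.1 A Single Outcome

Let $Y$ have parents $A,X_1,\dots,X_{2m}$, with no other edges. Put $k=\lceil m/2\rceil$ and $M=\binom mk$. List the $k$-subsets of $\{X_1,\dots,X_m\}$ as $Z_1,Z_3,\dots,Z_{2M-1}$, and those of $\{X_{m+1},\dots,X_{2m}\}$ as $Z_2,Z_4,\dots,Z_{2M}$. Put $Z_0=Z_{2M+1}=\emptyset$ and $I_t=Z_{t-1}\cup Z_t$.

**Theorem 1.** *The inputs $p(Y(a,x_{I_t}))$, for $1\le t\le 2M+1$, identify $p(Y(a))$. Each is indispensable, with witnesses in which all variables are binary.*

The cases $m=1$ and $m=10$ are the examples of Section 1.1. In general, this gives about $2^{n/2}$ inputs. Half the variables remember the position in the chain while the other half change. To reach $2^n$, we make the same variables do both jobs.

### 3.2 Two Outcomes: Inputs as Matrix Equations

Let $\mathbf X_1,\mathbf X_2$ be disjoint sets of parentless vertices. Consider the DAG with edges $U\to U'$ and $W\to W'$, and with
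$$\mathrm{pa}(Y_1)=\{A,W',U\}\cup\mathbf X_1,\qquad \mathrm{pa}(Y_2)=\{U',W\}\cup\mathbf X_2 .$$
The query is $p(\{Y_1,Y_2\}(a))$. The outcomes lie on a cycle of the skeleton, so the query is the trace of a product of two matrices. We always supply the input $p(U,U',W,W')$. The other inputs, written $\langle\omega,I\rangle$, are of four types.

| $\omega$ | records | sets | range of $I$ |
|---|---|---|---|
| $F$ | $Y_1$ | $A,W',U,I$ | $I\subseteq\mathbf X_1$ |
| $K$ | $Y_2$ | $U',W,I$ | $I\subseteq\mathbf X_2$ |
| $FK$ | $Y_1,Y_2$ | $A,W,W',I$ | $I\subseteq\mathbf X_1\cup\mathbf X_2$ |
| $KF$ | $Y_1,Y_2$ | $A,U,U',I$ | $I\subseteq\mathbf X_1\cup\mathbf X_2$ |

A *system* consists of real square matrices of a common size: $F_Z$ for $Z\subseteq\mathbf X_1$, and $K_Z$ for $Z\subseteq\mathbf X_2$. Put $(FK)_Z=F_{Z\cap\mathbf X_1}K_{Z\cap\mathbf X_2}$ and $(KF)_Z=K_{Z\cap\mathbf X_2}F_{Z\cap\mathbf X_1}$. Two systems of equal size, marked by superscripts $0$ and $1$, *match on* $\langle\omega,I\rangle$ if
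$$\omega^0_Z=\omega^1_{I\setminus Z}\qquad\text{for all }Z\subseteq I .$$

**Lemma 1.** *A set of inputs $\langle\omega,I\rangle$, together with $p(U,U',W,W')$, identifies the query if and only if any two systems matching on all of them satisfy $\operatorname{tr}F^0_\emptyset K^0_\emptyset=\operatorname{tr}F^1_\emptyset K^1_\emptyset$.*

Matching relates two systems to each other. We next use it to impose equations within each system. Partition each $\mathbf X_i$ into sets $P_i$ and $T_i$.

**Definition 3** (Rule). A *rule* is a pair $(\omega,\mathcal I)$ with $\omega\in\{F,FK,KF\}$. Here $\mathcal I$ is a family of subsets of $P_1$ if $\omega=F$, and of $P_1\cup P_2$ otherwise. A system *obeys* the rule if
$$\omega_{I\setminus J}=\omega_{I'\setminus J}\qquad\text{for all }I,I'\in\mathcal I\text{ and }J\subseteq I\cap I'.$$

Given a list of rules, assign each rule nonempty *names* $\tau_1\subseteq T_1$ and $\tau_2\subseteq T_2$. Within each $T_i$, the names of different rules must be incomparable under inclusion. Put $\tau=\tau_1$ if $\omega=F$, and $\tau=\tau_1\cup\tau_2$ otherwise. The *inputs of the rule* are $\langle\omega,I\cup\tau\rangle$ for $I\in\mathcal I$.

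**Lemma 2.** *(a) If two systems match on the inputs of a rule, each obeys it.*

*(b) Suppose two systems of equal size obey all rules in the list. After padding with zeros and redefining the matrices whose index meets $T_1\cup T_2$, they match on the inputs of all these rules.*

### 3.3 Counting Through All Subsets of a Given Size

Let $D=\{1,\dots,m\}$, $1\le k<m$ and $M=\binom mk$. A *swap* is a pair $\sigma=(i,j)$ of distinct elements of $D$. It applies to $Z\subseteq D$ if $i\in Z$ and $j\notin Z$, and then yields $\sigma Z=Z-i+j$. The $k$-subsets of $D$ can be listed as $Z_1,\dots,Z_M$ so that $Z_{t+1}=\sigma_tZ_t$ for some swaps $\sigma_t$. This is the revolving door order (Nijenhuis & Wilf, 1978). Write $\bar Z=D\setminus Z$.

Take $P_1=D\sqcup C_1$ and $P_2=C_2$. In $C_1$, choose pairwise incomparable subsets, called *codes*, for four symbols $\ell,\ell',r,r'$ and for every swap. We identify each of these with its code. In $C_2$, choose pairwise incomparable codes $\gamma_{\sigma,q}$ for all swaps $\sigma$ and $0\le q\le m+1$. Abbreviate $F(s,Z)=F_{s\cup Z}$ and $K(\sigma,q)=K_{\gamma_{\sigma,q}}$.

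The rules are as follows, with R3–R6 included for every swap $\sigma=(i,j)$. Under R1 we display the equations for $J=\emptyset$. Under the others we display those for $J\subseteq D$.

**R1.** Type $F$, with members $\emptyset$, $\ell\cup Z_1$, and $\sigma_t\cup\bar Z_t$ for $1\le t<M$:
$$F_\emptyset=F(\ell,Z_1)=F(\sigma_t,\bar Z_t).$$

**R2.** For each $s\in\{\ell,r\}$, type $F$, with members $s\cup D$ and $s'\cup D$:
$$F(s,Z)=F(s',Z).$$

**R3.** For each $q\in\{0,m+1\}$, type $KF$, with members $\sigma\cup D$ and $r\cup\gamma_{\sigma,q}\cup D$:
$$K_\emptyset F(\sigma,Z)=K(\sigma,q)F(r,Z).$$

**R4.** For each $q\in D$, type $FK$, with members $\ell\cup\gamma_{\sigma,q-1}\cup(D-q)$ and $\ell'\cup\gamma_{\sigma,q}\cup(D-q)$:
$$F(\ell,Z)K(\sigma,q-1)=F(\ell',Z)K(\sigma,q)\quad\text{if }q\notin Z.$$

**R5.** For each $q\in D$, type $KF$, with members $r\cup\gamma_{\sigma,q-1}\cup(D-q)$ and $r'\cup\gamma_{\sigma,q}\cup(D-q)$:
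$$K(\sigma,q-1)F(r,Z)=K(\sigma,q)F(r',Z)\quad\text{if }q\notin Z.$$

**R6.** Type $FK$, with members $\ell\cup\gamma_{\sigma,m}\cup(D-j)$ and $\ell'\cup\gamma_{\sigma,m+1}\cup(D-i)$:
$$F(\ell,Z)K(\sigma,m)=F(\ell',\sigma Z)K(\sigma,m+1)\quad\text{if $\sigma$ applies to }Z.$$

Let $\mathbb Z$ consist of the inputs of these rules, together with $\langle F,\ell\cup Z_M\rangle$, $\langle K,\emptyset\rangle$ and $p(U,U',W,W')$.

The rules act on the product $FKF$, in which the mechanism of $Y_1$ occurs twice. The left copy holds a counter $Z_t$, and the right copy is loaded from an input of R1. The middle factor compares the two and advances the counter only if the correct input was loaded. Once the counter reaches $Z_M$, a nilpotency argument turns the resulting identity for $FKF$ into one for the trace of $FK$.

**Lemma 3.** *The set $\mathbb Z$ identifies the query. For each $1\le t<M$, the input of R1 belonging to $\sigma_t\cup\bar Z_t$ is indispensable.*

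There are only $O(m^3)$ rules and codes, so all but $O(\log n)$ vertices can be placed in $D$.

**Theorem 2.** *Let $n$ be sufficiently large, and put $m=n-4\lceil4\log_2n\rceil-7$. For $1\le k<m$,*
$$h(n)\ge\binom mk-1,\qquad h(n,k+2)\ge\frac1{m^2}\left(\binom mk-1\right).$$

## 4 Tightness

We now fix an arbitrary hidden variable DAG and a query $p(\mathbf Y(\mathbf a))$. Let $\mathbf R$ be the set of observed or hidden vertices with a directed path to $\mathbf Y$ that avoids $\mathbf A$. Thus $\mathbf Y\subseteq\mathbf R$, $\mathbf R\cap\mathbf A=\emptyset$ and $\mathrm{pa}(\mathbf R)\subseteq\mathbf R\cup\mathbf A$.

Consider an input $p(\mathbf S(\mathbf b))$ with unrecorded set $\mathbf N$. Call an edge *unrecorded* if its tail is in $\mathbf N$. A vertex set is *linked* if the unrecorded edges inside it connect it, ignoring directions. For a vertex set $C$, define its *factor*
$$\Phi_C=\sum_{x_{C\cap\mathbf N}}\prod_{v\in C}f_v .$$

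**Definition 4** (Block). The *blocks* of the input are the maximal linked subsets of $\mathbf R$. A block $C$ is *admissible* if
$$C\cap\mathbf B=\emptyset,\qquad C\cap\mathbf N\cap\mathbf Y=\emptyset,\qquad \mathrm{pa}(C)\cap\mathbf N\cap\mathbf A=\emptyset .$$
It is *usable* if, in addition, this input alone determines $\Phi_C$.

Usable blocks play the role of the districts in mID. The obstruction to usability is a version of the hedge of Shpitser & Pearl (2006).

**Lemma 4.** *If an admissible block $C$ is not usable, there is a linked set $E\supsetneq C$ that avoids $\mathbf B$, meets $\mathbf A$, and contains a child of every vertex of $E\setminus C$.*

An input generally carries more information than the factors of its usable blocks. The next lemma shows that the surplus never helps, even in combination with other inputs.

**Lemma 5.** *Suppose $\mathbb Z$ identifies the query. Then any two models that agree on the factors of all usable blocks of inputs in $\mathbb Z$ agree on the query.*

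Counting the possible factors gives an upper bound that matches Theorem 2.

**Theorem 3.** *Every identifying set of inputs has an identifying subset of size at most $2^n$. For all sufficiently large $n$ and all $d\ge0$,*
$$\frac{2^n}{n^{17}}\le h(n)\le2^n,\qquad \frac1{n^{22}}\sum_{j=0}^d\binom nj\le h(n,d)\le n+\sum_{j=1}^d\binom{n-1}j .$$
*For fixed $d\ge3$, $h(n,d)$ is $\Omega(n^{d-4})$ and $O(n^d)$.*

## 5 Conclusions

One input per district is enough for ancestral marginals. Beyond them, each additional omitted ancestor costs roughly a factor of $n$ in the number of studies, until that number levels off near $2^n$. No enlargement of the operations available to mID or eID can therefore give a complete method that reads polynomially many inputs in the size of the graph.

We have not optimized the polynomial gap in Theorem 3. Two other questions remain. Our lower bound for $h(n,d)$ counts inputs of defect at most $d$ in a collection that also contains inputs of larger defect, and we do not know whether these can be avoided. Also, the lower bounds carry over when conditional inputs are allowed, but our proof of the upper bound does not.

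# Appendix

## A Proofs of the Lower Bounds

Consider two models, indexed by $c\in\{0,1\}$, and a set $\mathbf X$ of parentless vertices. For $Z\subseteq\mathbf X$, let $\mathbb E^c_Z$ denote expectation when these vertices are independent, those in $Z$ follow model $1-c$, and the rest follow model $c$.

Let $\varphi^0,\varphi^1$ be functions of $\mathbf X$, and let $I\subseteq\mathbf X$. Write $\varphi^c_I(x_I)$ for the average of $\varphi^c$ over $\mathbf X\setminus I$ in model $c$. Averaging $Z$ under model 1 and $I\setminus Z$ under model 0 shows that
$$\varphi^0_I=\varphi^1_I\quad\Longrightarrow\quad\mathbb E^0_Z\varphi^0=\mathbb E^1_{I\setminus Z}\varphi^1\ \text{ for all }Z\subseteq I.\tag{1}$$

Call $\mathbf X$ *standard* if its vertices are Bernoulli$(1/3)$ in model 0 and Bernoulli$(2/3)$ in model 1. These two laws form a basis of $\mathbb R^2$, so their products form a basis of every tensor power. For standard $\mathbf X$, therefore, (1) is an equivalence. Moreover, the values $\mathbb E^c_Z\varphi^c$, for $Z\subseteq\mathbf X$, can be prescribed arbitrarily by the choice of $\varphi^c$.

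### Proof of Theorem 1

Suppose two models agree on the inputs. Fix $a,y$ and put $\alpha^c_Z=\mathbb E^c_Zf^c_Y(y\mid a,\mathbf X)$. Consecutive sets $Z_t$ are disjoint, so (1) gives
$$\alpha^0_{Z_0}=\alpha^1_{Z_1}=\alpha^0_{Z_2}=\dots=\alpha^1_{Z_{2M+1}} .$$
The two ends are the values of the query in the two models.

For indispensability, form a graph on the subsets of $\mathbf X$ by joining $Z$ and $Z'$ whenever they partition some $I_t$. Each $Z_s$ with $1\le s\le2M$ is contained only in $I_s$ and $I_{s+1}$. Each $I_s$ with $2\le s\le2M$ is contained in no other $I_t$. Hence the component of $\emptyset$ consists of the cycle $Z_0,Z_1,\dots,Z_{2M+1}$ and leaves $I_2,\dots,I_{2M}$ attached to $\emptyset$.

Remove one input and the edges it generates. The component of $\emptyset$ becomes a tree. Set $\alpha^c_Z=1$ if $Z$ is in this tree and its distance from $\emptyset$ has parity $c$. Set $\alpha^c_Z=0$ otherwise. Then $\alpha^0_Z=\alpha^1_{Z'}$ across every remaining edge.

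Take $\mathbf X$ standard and $A$ uniform on $\{0,1\}$. Choose $\varphi^c$ with $\mathbb E^c_Z\varphi^c=\alpha^c_Z$, and put $f^c_Y(1\mid a,x)=\frac12+\varepsilon a\varphi^c(x)$ for small $\varepsilon>0$. By the converse of (1), these models agree on the remaining inputs. They give $p(Y(1)=1)$ the values $\frac12+\varepsilon$ and $\frac12$. ∎

### Proof of Lemma 1

Assume the trace condition, and let two models agree on the inputs. In particular, they share $p(u,u')$ and $p(w,w')$. Fix $a,y_1,y_2$, and define
$$F^c_Z(w',u')=\sum_u\mathbb E^c_Z\big[f^c_{Y_1}(y_1\mid a,w',u,\mathbf X_1)\big]\,p(u,u'),$$
$$K^c_Z(u',w')=\sum_w\mathbb E^c_Z\big[f^c_{Y_2}(y_2\mid u',w,\mathbf X_2)\big]\,p(w,w').$$
Pad these matrices with zeros to make them square. The query in model $c$ equals $\operatorname{tr}F^c_\emptyset K^c_\emptyset$.

Take an input $\langle\omega,I\rangle$. If $\omega$ ends in $F$, multiply the input by $p(u,u'')$ and sum over the assigned value $u$. If it ends in $K$, multiply by $p(w,w'')$ and sum over $w$. Applying (1) to the result gives $\omega^0_Z=\omega^1_{I\setminus Z}$. So the systems match, and the queries agree.

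Conversely, suppose two systems of size $L$ match but have different traces. Take $\mathbf X_1\cup\mathbf X_2$ standard. Choose matrix-valued functions $\hat F^c$ of $\mathbf X_1$ and $\hat K^c$ of $\mathbf X_2$ with $\mathbb E^c_Z\hat F^c=F^c_Z$ and $\mathbb E^c_Z\hat K^c=K^c_Z$.

In both models, let $U$ be uniform on $\{1,\dots,L\}\times\{\pm1\}$, with coordinates $\iota(U)$ and $s(U)$. Let $U'$ equal $U$ with probability $1/2$, and be drawn afresh otherwise. Define $W,W'$ in the same way, and let $A$ be uniform on $\{0,1\}$. For $y_1,y_2\in\{\pm1\}$ and small $\varepsilon>0$, put
$$f^c_{Y_1}=\tfrac12\big(1+\varepsilon a\,y_1s(w')s(u)\,\hat F^c_{\iota(w'),\iota(u)}\big),\qquad f^c_{Y_2}=\tfrac12\big(1+\varepsilon y_2s(u')s(w)\,\hat K^c_{\iota(u'),\iota(w)}\big).$$

Each sign has mean zero given its own index, and
$$\mathbb E\big[s(U)s(U')\,1\{\iota(U)=i,\ \iota(U')=j\}\big]=\frac{1\{i=j\}}{2L}.$$
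Averaging $f^c_{Y_1}f^c_{Y_2}$ over $U,U'$ therefore gives
$$\tfrac14\Big(1+\frac{\varepsilon^2a\,y_1y_2s(w')s(w)}{2L}\,(\hat F^c\hat K^c)_{\iota(w'),\iota(w)}\Big).$$
Averaging over $W,W'$ instead gives the analogous expression in $\hat K^c\hat F^c$. By the converse of (1), the models agree on the given inputs of all four types. Their queries are
$$\tfrac14\Big(1+\frac{\varepsilon^2a\,y_1y_2}{4L^2}\operatorname{tr}F^c_\emptyset K^c_\emptyset\Big),$$
which differ at $a=1$. ∎

### Proof of Lemma 2

(a) Matching gives $\omega^c_{I\setminus J}=\omega^{1-c}_{J\cup\tau}=\omega^c_{I'\setminus J}$.

(b) First set to zero every matrix whose index meets $T_1\cup T_2$. Now consider a rule $(\omega,\mathcal I)$. Put $\Lambda^c(J)=\omega^{1-c}_{I\setminus J}$ if $J\subseteq I$ for some $I\in\mathcal I$, and $\Lambda^c(J)=0$ otherwise. This is well defined because the rule is obeyed. We will arrange that
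$$\omega^c_{J\cup\tau}=\Lambda^c(J).\tag{2}$$

For $\omega=F$, take (2) as the definition. For $\omega=FK$, add a new copy of the original coordinates for each $J_2\subseteq P_2$, and define two kinds of matrices, zero except as stated.

- $K^c_{J_2\cup\tau_2}$ has an identity block in the rows of copy $J_2$ and the original columns.
- For $J_1\subseteq P_1$, the matrix $F^c_{J_1\cup\tau_1}$ has the block $\Lambda^c(J_1\cup J_2)$ in the original rows and the columns of copy $J_2$, for every $J_2$.

Then (2) holds. The mixed products $F^c_{J_1\cup\tau_1}K^c_{J_2}$ and $F^c_{J_1}K^c_{J_2\cup\tau_2}$ vanish. For $\omega=KF$, exchange the roles of $F$ and $K$. Different rules have different names, so these definitions do not conflict.

Let $Z,Z'$ partition $I\cup\tau$, where $I\in\mathcal I$. We check that $\omega^0_Z=\omega^1_{Z'}$. If one part contains $\tau$, this is (2). If some $\tau_i\subseteq\tau$ meets both parts, neither piece of it is a name, so both sides have a zero factor. In the remaining case, $\tau_1$ lies in one part and $\tau_2$ in the other. Then both sides are mixed products and vanish. ∎

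### Proof of Lemma 3

*Identification.* Let two systems match on the inputs. By Lemma 2(a), each obeys all the rules. By R2, we may ignore the primes on $\ell$ and $r$. In either system, for $t<M$ and $\sigma=\sigma_t$,
$$\begin{aligned}
F(\ell,Z_t)K_\emptyset F_\emptyset
&=F(\ell,Z_t)K(\sigma,0)F(r,\bar Z_t)&&\text{by R1, R3}\\
&=F(\ell,Z_t)K(\sigma,m)F(r,\bar Z_t)&&\text{by R4, R5}\\
&=F(\ell,Z_{t+1})K(\sigma,m+1)F(r,\bar Z_t)&&\text{by R6}\\
&=F(\ell,Z_{t+1})K_\emptyset F_\emptyset&&\text{by R3, R1.}
\end{aligned}$$
In the second line, the step from $q-1$ to $q$ uses R4 if $q\notin Z_t$, and R5 otherwise.

The input $\langle K,\emptyset\rangle$ gives $K^0_\emptyset=K^1_\emptyset$; call this matrix $K$. The input $\langle F,\ell\cup Z_M\rangle$ gives $F^c(\ell,Z_M)=F^{1-c}_\emptyset$. Since $F^c(\ell,Z_1)=F^c_\emptyset$, chaining over $t$ yields
$$F^c_\emptyset KF^c_\emptyset=F^{1-c}_\emptyset KF^c_\emptyset\qquad(c=0,1).$$
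Thus $\Delta=(F^0_\emptyset-F^1_\emptyset)K$ satisfies $\Delta F^0_\emptyset=\Delta F^1_\emptyset=0$. It follows that $\Delta^2=0$, so $\operatorname{tr}\Delta=0$. Lemma 1 now gives identification.

*Indispensability.* Fix $t_0<M$, and delete the member $\sigma_{t_0}\cup\bar Z_{t_0}$ from R1. Put $\mathcal T=\{1,\dots,M-1\}\setminus\{t_0\}$. We construct two systems of size $M$.

Let $e_1,\dots,e_M$ be the unit column vectors, and put
$$\kappa=e_1+\dots+e_{t_0},\qquad\lambda^0_t=e_t^\top,\qquad\lambda^1_t=(e_1+e_M-e_t)^\top,\qquad\kappa^c_t=\lambda^c_t\kappa .$$
For each $c$, the rows $\lambda^c_1,\dots,\lambda^c_M$ form a basis. Since $\kappa^0_t=1\{t\le t_0\}$ and $\kappa^1_t=1-\kappa^0_t$, we have
$$\lambda^c_M=\lambda^{1-c}_1,\qquad\kappa^c_1=1-c,\qquad\kappa^c_t=\kappa^c_{t+1}\ \text{ for }t\in\mathcal T.\tag{3}$$

Let $\sigma(t)$ be the index of $\sigma Z_t$ if $\sigma$ applies to $Z_t$, and let $\sigma(t)=t$ otherwise. Suppressing $c$, define for $1\le t\le M$ and $t'\in\mathcal T$
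$$F_\emptyset=F(\sigma_{t'},\bar Z_{t'})=e_M\lambda_1,\qquad K_\emptyset=\kappa e_M^\top,$$
$$F(\ell,Z_t)=F(\ell',Z_t)=e_M\lambda_t,\qquad F(r,\bar Z_{t'})=F(r',\bar Z_{t'})=e_{t'}\lambda_1 .$$
Define $K(\sigma,q)$ by prescribing, for all $1\le t,t'\le M$, the first applicable case of
$$\lambda_tK(\sigma,q)e_{t'}=\begin{cases}0&\text{if }t'\notin\mathcal T\text{ or }\sigma\ne\sigma_{t'},\\ \kappa_{\sigma(t)}&\text{if }q\le m\text{ and }Z_t\setminus Z_{t'}\text{ meets }\{1,\dots,q\},\\ \kappa_t&\text{otherwise.}\end{cases}\tag{4}$$
All other matrices are zero.

We first dispose of the instances of Definition 3 that were not displayed in Section 3.3. In R2–R6, suppose $J$ meets $C_1$ or $C_2$. Then it meets the intersection of two incomparable codes. Removing $J$ leaves a nonempty proper subset of each code, so both sides vanish. In R1, the nonempty indices at which $F$ is nonzero are pairwise incomparable, and they include every nonempty member of the family. If $I\ne I'$ and $\emptyset\ne J\subseteq I\cap I'$, then $I\setminus J$ and $I'\setminus J$ are nonempty proper subsets of such indices. Again both sides vanish.

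We now check the displayed equations.

- **R1, R2.** These hold by definition.
- **R3.** Both sides vanish unless $Z=\bar Z_{t'}$ and $\sigma=\sigma_{t'}$ for some $t'\in\mathcal T$. In that case, (4) gives $K(\sigma,q)e_{t'}=\kappa$ for $q\in\{0,m+1\}$. Both sides then equal $\kappa\lambda_1$.
- **R4, R5.** For $q\in D$, the value (4) is the same at $q-1$ and $q$ unless $q\in Z_t\setminus Z_{t'}$. Rule R4 compares these values only when $q\notin Z_t$. Rule R5 compares them only when $q\in Z_{t'}$.
- **R6.** Both sides vanish unless $Z=Z_t$ for some $t$. We need $\lambda_tK(\sigma,m)e_{t'}=\lambda_{\sigma(t)}K(\sigma,m+1)e_{t'}$, and may assume $t'\in\mathcal T$ and $\sigma=\sigma_{t'}$. The right side is $\kappa_{\sigma(t)}$. If $t\ne t'$, then $Z_t\setminus Z_{t'}\ne\emptyset$, and the left side is the same. If $t=t'$, the left side is $\kappa_t=\kappa_{t+1}=\kappa_{\sigma(t)}$, by (3).

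By Lemma 2(b), we may assume that the systems match on all remaining inputs of the rules. They match on $\langle K,\emptyset\rangle$ because $K_\emptyset$ does not depend on $c$. They also match on $\langle F,\ell\cup Z_M\rangle$: the two trivial partitions are covered by (3), and every other partition gives zero on both sides.

Finally, $\operatorname{tr}F^c_\emptyset K^c_\emptyset=\kappa^c_1=1-c$. By Lemma 1, the remaining inputs do not identify the query. ∎

### Proof of Theorem 2

Give each of $C_1,C_2,T_1,T_2$ exactly $g=\lceil4\log_2n\rceil$ elements. The graph then has $m+4g+7=n$ vertices. There are at most $3n^3$ rules, and at most $3n^3$ codes are needed in each $C_i$.

Fix a point of a $g$-element set. Take the complement of that point, together with all sets consisting of the point and $\lfloor(g-1)/2\rfloor$ others. These sets are pairwise incomparable. For large $n$ there are at least $2^{g-1}/g\ge3n^3$ of them, which is enough for all codes and names. Lemma 3 gives the first bound.

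Some swap $\sigma$ equals $\sigma_t$ for at least $(M-1)/m^2$ values of $t$. Give it the code of size $g-1$, and give R1 the name of size $g-1$ in $T_1$. For these $t$, the indispensable input omits only the following ancestors of $Y_1$: the set $Z_t$, one vertex of $C_1$, and one vertex of $T_1$. Its defect is $k+2$. ∎

## B Proofs of Tightness

### Proof of Lemma 4

Call a set $E$ *closed* if it avoids $\mathbf B$ and contains $\mathrm{pa}(E)\cap\mathbf N$. For closed $E$, the factor $\Phi_E$ is a function of $x_{\mathbf S\cup\mathbf B}$, and it is positive because $p(\mathbf V)>0$. Two operations produce a smaller closed set whose factor is determined by $\Phi_E$.

First, we may delete a vertex $v$ with no child in $E$. The new factor is $\Phi_E$ if $v\in\mathbf N$, and $\sum_{x_v}\Phi_E$ otherwise.

Second, we may pass to a maximal linked subset $E'$ of $E$, as in Tian & Pearl (2002). Order $E$ topologically, and let $E_i$ consist of its first $i$ vertices. The first operation determines each $\Phi_{E_i}$. This function is the product of the factors $\Phi_{E''\cap E_i}$ over the maximal linked subsets $E''$ of $E$. If the $i$th vertex lies in $E'$, it follows that
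$$\Phi_{E_i}/\Phi_{E_{i-1}}=\Phi_{E'\cap E_i}/\Phi_{E'\cap E_{i-1}}.$$
The product of these ratios is $\Phi_{E'}$.

Start from $E=(\mathbf V\cup\mathbf H)\setminus\mathbf B$, whose factor is the input. Apply the operations for as long as they shrink $E$ while retaining $C$. The final set is linked and contains a child of every vertex of $E\setminus C$. It differs from $C$, since $C$ is not usable.

Every vertex of $E$ has a directed path to $C$ inside $E$. If $E$ avoided $\mathbf A$, we would thus have $E\subseteq\mathbf R$, contradicting the maximality of $C$. ∎

### Proof of Lemma 5

Suppose two models, with kernels $f^0_v$ and $f^1_v$, agree on all usable factors but not on the query. Adding states of probability zero, we may assume that their hidden state spaces coincide. We construct two new models that agree on $\mathbb Z$ but not on the query.

*Step 1: masks.* A *mask* consists of finite variables $\xi_v$ with positive kernels $\mu_v(\xi_v\mid\xi_{\mathrm{pa}(v)})$, together with real weights $w_v(\xi_v,\xi_{\mathrm{pa}(v)})$ for $v\in\mathbf R$. For an input and a set $J\subseteq\mathbf R\setminus\mathbf B$, define a function of $\xi_{\mathbf S\cup\mathbf B}$ by
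$$\Psi_{\mathbf S,\mathbf B}(J)=\sum_{\xi_{\mathbf N}}\prod_{v\notin\mathbf B}\mu_v\prod_{v\in J}w_v .$$
We claim that if $J$ is not a union of usable blocks of this input, some mask satisfies
$$\Psi_{\mathbf S,\mathbf B}(J)\equiv0,\qquad\Psi_{\mathbf Y,\mathbf A}(\mathbf R)\not\equiv0.\tag{5}$$
Below, unspecified variables are constant, unspecified kernels are uniform, and unspecified weights equal $1$.

*Case 1: an unrecorded edge $u\to v$ with $v\in\mathbf R$ has exactly one end in $J$.* Let $\xi_u$ be a fair sign. Put $w_v=\xi_u$, and also $w_u=\xi_u$ if $u\in\mathbf R$. The product of the weights over $J$ is $\xi_u$, which sums to zero. Their product over $\mathbf R$ is $1$ if $u\in\mathbf R$. Otherwise $u\in\mathbf A$, and the product is the assigned value of $\xi_u$. So (5) holds.

*Case 2: $J$ contains some $u\in\mathbf N\cap\mathbf Y$.* Let $w_u=\xi_u$ be a fair sign. It is summed out in the input but not in the query, so (5) holds.

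*Case 3: neither of these occurs.* Then $J$ is a union of admissible blocks, and one of them, $C$, is not usable. Take $E$ from Lemma 4. List the edges of a spanning tree of $E$ made of unrecorded edges. For each $v\in E\setminus C$, add to the list one edge from $v$ to a child in $E$, allowing repetitions.

Give every listed edge its own sign, stored as a coordinate of $\xi$ at its tail. Let $\chi_v$ be the product of the signs of the listed edges incident to $v$. Choose real numbers $\beta_v$, for $v\in E$, with $\beta_v=1/2$ outside $C$ and $\prod_{v\in E}\beta_v=-1$.

For $v\in E\setminus C$, let $\mu_v$ be the uniform kernel multiplied by $1+\beta_v\chi_v$. This is a positive kernel, since $\chi_v$ involves a sign stored at $v$. For $v\in C$, put $w_v=1+\beta_v\chi_v$. Then $\Psi_{\mathbf S,\mathbf B}(J)$ is proportional to
$$\sum_{\xi_{\mathbf N}}\prod_{v\in E}(1+\beta_v\chi_v).$$

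Expand the product over subsets of $E$. For a nonempty proper subset, some tree edge has exactly one end in it. The sign of that edge is stored in $\mathbf N$, so the term sums to zero. The empty and full subsets contribute $1+\prod_v\beta_v=0$, since $\prod_v\chi_v=1$. This proves the first half of (5).

Now sum $\Psi_{\mathbf Y,\mathbf A}(\mathbf R)$ over its arguments. The result is a positive multiple of $\sum_\xi\prod_{v\in E\setminus\mathbf A}(1+\beta_v\chi_v)$. Since $E\setminus\mathbf A\ne E$, only the empty subset survives, and the sum is positive. This proves the claim.

Combine the masks for all inputs in $\mathbb Z$ and all such $J$, by taking tuples of variables and products of kernels and weights. Each function $\Psi$ becomes a product of functions of separate coordinates. Hence a single mask satisfies every instance of (5).

*Step 2: the new models.* For each $u\in\mathbf R\setminus\mathbf Y$, choose a child $\nu(u)\in\mathbf R$. Give each vertex the state $(x_v,\xi_v,s_v)$, where $x_v$ ranges over its old state space $\mathfrak X_v$ and $s_v=\pm1$. Put $\theta_v=s_v\prod_{u:\nu(u)=v}s_u$. The new kernels are
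$$\tilde f^c_v=\frac{\mu_v}{2|\mathfrak X_v|}\big(1+\varepsilon\,\theta_vw_vf^c_v\big)\quad(v\in\mathbf R),\qquad\tilde f^c_v=\frac{\mu_v}{2|\mathfrak X_v|}\quad(v\notin\mathbf R).$$
They depend only on $v$ and its parents, and are positive for small $\varepsilon$. Summing first over $s_v$ shows that they are normalized.

Up to a positive constant independent of $c$ and $\varepsilon$, an input in the new model $c$ equals
$$\sum_{J\subseteq\mathbf R\setminus\mathbf B}\varepsilon^{|J|}\Big(\sum_{s_{\mathbf N}}\prod_{v\in J}\theta_v\Big)\,\Psi_{\mathbf S,\mathbf B}(J)\,\Big(\sum_{x_{\mathbf N}}\prod_{v\in J}f^c_v\Big).\tag{6}$$
For an input in $\mathbb Z$, only unions $J$ of usable blocks contribute, by (5). Each usable block contains all its unrecorded parents. The last bracket is therefore a constant times the product of the factors of these blocks, and does not depend on $c$. So the new models agree on $\mathbb Z$.

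Formula (6) with $(\mathbf S,\mathbf B)=(\mathbf Y,\mathbf A)$ gives the new query. Its coefficient of $\varepsilon^{|\mathbf R|}$ is a positive multiple of
$$\Big(\prod_{v\in\mathbf Y}s_v\Big)\,\Psi_{\mathbf Y,\mathbf A}(\mathbf R)\;p^c\big(\mathbf Y(x_{\mathbf A})=x_{\mathbf Y}\big).$$
The three factors have separate arguments, so this coefficient depends on $c$ at some point. At that point, the difference of the two new queries is a nonzero polynomial in $\varepsilon$. Choosing a small $\varepsilon>0$ that is not a root contradicts identification by $\mathbb Z$. ∎

### Proof of Theorem 3

*Upper bounds.* The factor of a usable block is specified by the pair $(C,C\cap\mathbf N)$. For each pair that arises from $\mathbb Z$, keep one input for which it is usable. Two models that agree on the kept inputs agree on all usable factors. By Lemma 5, the kept inputs identify the query, so they include every indispensable input.

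To count the pairs, put $O=C\cap\mathbf N\cap\mathbf V$, which is a subset of $\mathbf V\setminus\mathbf Y$. Every vertex of $C\cap\mathbf N$ lies outside $\mathbf Y$. It therefore has a child in $\mathbf R$, and this child lies in $C$. Following children leads to $\mathbf S$ along a path that avoids $\mathbf B$. Thus $C$ contains an observed vertex, and $|O|$ is at most the defect of the input.

Moreover, $C$ is a connected component of the graph on $\mathbf R$ formed by the edges with tail in $\mathbf H\cup O$. A nonempty $O$ therefore determines the pair, while $O=\emptyset$ allows at most $n$ pairs. So at most $n+\sum_{j=1}^d\binom{n-1}j$ kept inputs have defect at most $d$. In total, at most $n+2^{n-1}-1\le2^n$ inputs are kept.

*Lower bounds.* Take $m$ as in Theorem 2, so that $2^{n-m}\le2^{11}n^{16}$. Since $\binom m{\lfloor m/2\rfloor}=\Omega(2^m/\sqrt m)$, we get $h(n)\ge2^n/n^{17}$ for large $n$.

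For $d\le2$, the claimed lower bound on $h(n,d)$ is less than $1$. We have $h(n,d)\ge1$, since an ancestral query may be its own only input.

For $d\ge3$, put $k=\min(d-2,\lfloor m/2\rfloor)$. Then $\binom mj\le m^2\binom mk$ for every $j\le d$. Splitting a subset of an $n$-set into its parts inside and outside a fixed $m$-set gives
$$\sum_{j=0}^d\binom nj\le2^{n-m}\sum_{j=0}^d\binom mj\le2^{11}n^{19}\binom mk\le2^{12}n^{21}\,h(n,d).$$
The last step uses Theorem 2 and $\binom mk\ge2$. This proves the uniform bound for large $n$. For fixed $d\ge3$, Theorem 2 with $k=d-2$ gives $h(n,d)=\Omega(n^{d-4})$. ∎
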